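# A Short Proof of the Stable Sequential Kuhn-Tucker Theorem on a Bounded Set

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of M. I. Sumin's stable sequential Kuhn-Tucker theorem. The theorem concerns a continuous convex functional on a bounded closed convex subset of a Hilbert space, with a linear operator equality, finitely many continuous convex inequalities, and data known up to an error of order $\delta$. No constraint qualification is assumed. A minimizer of the quadratic penalty functional supplies both a multiplier and an exact minimizer of the perturbed Lagrangian, and one chain of inequalities then gives all the limit relations. The only tools are weak compactness and weak lower semicontinuity. For feasible problems of this class, the argument also proves convergence of dual regularization with parameter $\alpha\to0$, and shows that $\delta^2/\alpha\to0$ suffices for the primal and dual values. If the dual problem is solvable and $\delta/\alpha\to0$, the multipliers converge to its solution of least norm. An example shows that neither condition can be relaxed.

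**Keywords:** Convex Programming; Minimizing Sequence; Stable Kuhn-Tucker Theorem; Quadratic Penalty; Dual Regularization

## 1. Introduction

The subject of this article is the problem

$$(P)\qquad f(z)\to\min,\quad Az=h,\quad g_i(z)\le0,\ \ i=1,\dots,m,\quad z\in D\subset Z .$$

Here $Z$ and $H$ are real Hilbert spaces, $D$ is nonempty, bounded, closed and convex, $f,g_i:D\to R$ are convex and continuous, $A:Z\to H$ is linear and bounded, and $h\in H$.

Such a problem need not have a Kuhn-Tucker vector. Even when it has one, a small error in the data can move the Kuhn-Tucker point a long way.

**Example 1.1.** *Consider*

$$(z-1)^2\to\min,\qquad \delta z=0,\qquad z\in[0,1]. \tag{1}$$

For $\delta=0$ the solution is $z=1$. For every $\delta>0$ it is $z=0$, and $\lambda=2/\delta$ is a Kuhn-Tucker vector, since the corresponding Lagrangian is $z^2+1$.

Sumin [1, Theorem 4.3] obtained a criterion that avoids both difficulties. Problem $(P)$ has a minimizing approximate solution if and only if there are multipliers, growing more slowly than $1/\delta$, whose perturbed Lagrangians have minimizers that are feasible and complementary in the limit. This extends his theorem for strongly convex objectives [2] to objectives that are merely convex, on a bounded set.

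The proof in [1] rests on a convergence theorem for dual regularization [1, Theorem 3.3]. It first maximizes the regularized dual functional. It then recovers a primal point from limits of convex combinations of weak limits, using a superdifferential formula from [3]. Convergence of the dual values needs a separate argument, and the absence of a duality gap is deduced from the strongly convex case. Later work treats parametric problems [4], and handles objectives that are not strongly convex by adding a strongly convex term with a second regularization parameter [5]. (For these two papers we rely on the published abstracts.)

We choose the primal point first, as a minimizer of a quadratic penalty, and read off the multiplier from its residual. The complementarity term is then automatically nonnegative. By weak duality, this sign is all that must be known about it. Thus a single lemma proves sufficiency, reduces necessity to a crude bound on the multipliers, and gives dual convergence and the absence of a gap. No superdifferential formula, minimax theorem or strongly convex approximation is needed.

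The ingredients are classical. Obtaining multipliers from penalty residuals goes back at least to Beltrami [6] and McShane [7]. See [8] for a recent exposition and [9] for its use in sequential optimality conditions for smooth problems. The duality between quadratic penalties and quadratic regularization of the dual problem is known from Rockafellar's work [10], and regularized Lagrange functions were studied by Skarin [11]. We claim no novelty for Lemmas 2.1 and 3.1 or Theorem 3.2(a), and we prove them in full. Our contribution is the resulting short proof of Sumin's two theorems, with an explicit choice of the Lagrangian minimizer and a sharp consistency condition. We do not treat the iterative versions in [1], or strongly convex problems on unbounded sets.

Section 2 fixes the setting. Section 3 constructs the multipliers and passes to the limit. Section 4 states and proves the main theorem, and Section 5 gives illustrations. The proof of the main theorem does not use Subsection 3.3 or Section 5.

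## 2. Problem Statement

For each $\delta\in[0,\delta_0]$ let $f^\delta,A^\delta,h^\delta,g^\delta=(g_1^\delta,\dots,g_m^\delta)$ be data of the kind described in Section 1, on the same set $D$. The exact problem $(P^0)$ corresponds to $\delta=0$. Put

$$Y=H\times R^m,\qquad K=H\times R^m_+,\qquad G^\delta(z)=\bigl(A^\delta z-h^\delta,\ g^\delta(z)\bigr).$$

We assume that, for some constant $c$,

$$|f^\delta(z)-f^0(z)|\le c\delta,\qquad \|G^\delta(z)-G^0(z)\|\le c\delta\qquad\forall z\in D. \tag{2}$$

Since $D$ is bounded, this follows from the error estimates (4) of [1].

We use one standard fact. *The set $D$ is weakly sequentially compact, and a continuous convex functional on $D$ is weakly lower semicontinuous and therefore attains its minimum.*

For $p=(\lambda,\mu)\in K$ define

$$L^\delta(z,p)=f^\delta(z)+\langle p,G^\delta(z)\rangle,\qquad V^\delta(p)=\min_{z\in D}L^\delta(z,p),$$

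and let $Z^\delta[p]$ be the set on which this minimum is attained. By (2),

$$|V^\delta(p)-V^0(p)|\le c\delta(1+\|p\|). \tag{3}$$

The dual problem is to maximize $V^0$ on $K$. As an infimum of continuous affine functionals, $V^0$ is concave and weakly upper semicontinuous.

For $y\in Y$, let $y^+\in K$ be obtained by replacing the negative entries of the $R^m$-component by zeros. Write $y\le w$ if the $H$-components coincide and $y_i\le w_i$ for the remaining $m$ entries. Checking component by component, we have

$$y\le y^+,\qquad \langle y^+,y\rangle=\|y^+\|^2,\qquad \|y^+-w^+\|\le\|y-w\|, \tag{4}$$

$$y\le w\ \Longrightarrow\ \|y^+\|\le\|w\|\ \text{ and }\ \langle p,y\rangle\le\langle p,w\rangle\quad\forall p\in K. \tag{5}$$

Set

$$D_\varepsilon=\{z\in D:\ \|A^0z-h^0\|\le\varepsilon,\ g_i^0(z)\le\varepsilon,\ i=1,\dots,m\},\qquad f^*=\inf_{D_0}f^0 .$$

The feasible set $D_0$ is not assumed to be nonempty. Its points satisfy $G^0(z)\le0$, so (5) gives weak duality: $V^0\le f^*$ on $K$.

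Call a sequence $z^k\in D$ *asymptotically feasible* if $z^k\in D_{\varepsilon^k}$ for some $\varepsilon^k\to0$, or equivalently if $\|G^0(z^k)^+\|\to0$. Such a sequence is a *minimizing approximate solution*, in the sense of Warga used in [1], if in addition

$$f^0(z^k)\to\beta=\lim_{\varepsilon\to+0}\ \inf_{D_\varepsilon}f^0 .$$

**Lemma 2.1.** *Let $z^k$ be asymptotically feasible. Then $D_0\ne\varnothing$, $\beta=f^*$ is finite, and $\liminf f^0(z^k)\ge f^*$. If $f^0(z^k)\to f^*$, then every weak limit point of $z^k$ solves $(P^0)$.*

**Proof.** Every subsequence has a weakly convergent subsequence. Along the latter, with limit $z$, weak lower semicontinuity of the convex continuous functionals $\|G^0(\cdot)^+\|^2$ and $f^0$ gives $z\in D_0$ and $f^*\le f^0(z)\le\liminf f^0(z^k)$. Also $f^*\ge\min_Df^0$. This proves everything except $\beta=f^*$. Clearly $\beta\le f^*$. For the reverse inequality, apply what was just proved to points of $D_{1/k}$ at which $f^0\le\beta+1/k$. ∎

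## 3. Dual Regularization by Means of a Penalty

### 3.1. The Penalty Pair

For $\alpha>0$, let $u$ be any minimizer on $D$ of the continuous convex functional

$$\Phi(z)=f^\delta(z)+\frac1{4\alpha}\|G^\delta(z)^+\|^2,\qquad\text{and put}\qquad p=\frac{G^\delta(u)^+}{2\alpha}\in K. \tag{6}$$

We call $(u,p)$ a *penalty pair* for $(\delta,\alpha)$. Note that $\Phi(u)=f^\delta(u)+\alpha\|p\|^2$.

**Lemma 3.1.** *A penalty pair satisfies $u\in Z^\delta[p]$ and $\langle p,G^\delta(u)\rangle=2\alpha\|p\|^2$.*

**Proof.** The equality follows from (4). Take $z\in D$ and $t\in(0,1]$, and put $u_t=u+t(z-u)$ and $w=G^\delta(z)-G^\delta(u)$. By convexity,

$$G^\delta(u_t)\le G^\delta(u)+tw\le2\alpha p+tw,$$

so $\|G^\delta(u_t)^+\|\le\|2\alpha p+tw\|$ by (5). Expanding the square and using the convexity of $f^\delta$, we get

$$0\le\Phi(u_t)-\Phi(u)\le t\bigl[L^\delta(z,p)-L^\delta(u,p)\bigr]+\frac{t^2}{4\alpha}\|w\|^2 .$$

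Divide by $t$ and let $t\to0$. ∎

### 3.2. Passage to the Limit

From now on, $\delta^k\in[0,\delta_0]$ is an arbitrary fixed sequence tending to zero.

**Lemma 3.2.** *Let $p^k\in K$, $z^k\in Z^{\delta^k}[p^k]$ and $s^k=\langle p^k,G^{\delta^k}(z^k)\rangle$. Suppose that $z^k$ is asymptotically feasible, $\delta^k\|p^k\|\to0$ and $\liminf s^k\ge0$. Then*

$$f^0(z^k)\to f^*,\qquad s^k\to0,\qquad V^0(p^k)\to\sup_KV^0=f^*. \tag{7}$$

*Every weak limit point of $z^k$ solves $(P^0)$, and every weak limit point of $p^k$ solves the dual problem.*

**Proof.** We have $V^{\delta^k}(p^k)=f^{\delta^k}(z^k)+s^k$. Hence (2), (3) and weak duality give

$$f^0(z^k)+s^k-c\delta^k(2+\|p^k\|)\ \le\ V^0(p^k)\ \le\ \sup_KV^0\ \le\ f^*. \tag{8}$$

Consider the sequences $f^0(z^k)-f^*$ and $s^k$. Both have nonnegative lower limits, the first by Lemma 2.1. By (8), their sum has nonpositive upper limit. So both tend to zero, and the left side of (8) tends to $f^*$. This proves (7). The last two assertions follow from Lemma 2.1 and from the weak upper semicontinuity of $V^0$ on the weakly closed set $K$. ∎

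**Theorem 3.1.** *Let $D_0\neq\varnothing$, and let $(z^k,p^k)$ be penalty pairs for $(\delta^k,\alpha^k)$, where*

$$\alpha^k>0,\qquad\alpha^k\to0,\qquad(\delta^k)^2/\alpha^k\to0. \tag{9}$$

*Then all the hypotheses, and hence all the conclusions, of Lemma 3.2 hold. In particular, $2\alpha^k\|p^k\|^2=s^k\to0$.*

**Proof.** Lemma 3.1 gives $z^k\in Z^{\delta^k}[p^k]$ and $s^k=2\alpha^k\|p^k\|^2\ge0$. Fix $\bar z\in D_0$. By (2) and (4), $\|G^{\delta^k}(\bar z)^+\|\le c\delta^k$. So the inequality $\Phi(z^k)\le\Phi(\bar z)$ yields

$$\alpha^k\|p^k\|^2\le f^0(\bar z)-\min_Df^0+2c\delta^k+\frac{(c\delta^k)^2}{4\alpha^k}\le M$$

for a constant $M$. Therefore

$$\delta^k\|p^k\|\le\delta^k\sqrt{M/\alpha^k}\to0,\qquad \|G^0(z^k)^+\|\le2\alpha^k\|p^k\|+c\delta^k\le2\sqrt{M\alpha^k}+c\delta^k\to0 .\quad∎$$

### 3.3. The Regularized Dual Problem

The multipliers in (6) are exactly those used in [1].

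**Theorem 3.2.** (a) *The multiplier $p$ of a penalty pair is the unique maximizer on $K$ of $V^\delta(\cdot)-\alpha\|\cdot\|^2$.*

(b) *In the setting of Theorem 3.1, suppose that $\delta^k/\alpha^k\to0$ and that the dual problem is solvable. Then $p^k$ converges strongly to the dual solution $p^*$ of least norm.*

**Proof.** (a) For $q\in K$, Lemma 3.1 and (5) give

$$V^\delta(q)\le L^\delta(u,q)=V^\delta(p)+\langle q-p,G^\delta(u)\rangle\le V^\delta(p)+2\alpha\langle p,q-p\rangle. \tag{10}$$

It remains to substitute $2\langle p,q-p\rangle=\|q\|^2-\|p\|^2-\|q-p\|^2$.

(b) Take $q=p^*$ in (10), and use (3) and $V^0(p^k)\le V^0(p^*)$. This gives

$$\langle p^k,p^k-p^*\rangle\le\frac{c\delta^k}{2\alpha^k}\bigl(2+\|p^k\|+\|p^*\|\bigr).$$

Thus $p^k$ is bounded and $\limsup\langle p^k,p^k-p^*\rangle\le0$. By Theorem 3.1, its weak limit points lie in the closed convex set of dual solutions. Since $p^*$ is the projection of $0$ onto this set, $\liminf\langle p^*,p^k-p^*\rangle\ge0$. Subtracting, we obtain $\|p^k-p^*\|^2\to0$. ∎

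Since the sequence $\delta^k$ is arbitrary, Theorems 3.1 and 3.2 contain [1, Theorem 3.3], which assumes $\delta/\alpha\to0$ throughout.

## 4. The Stable Sequential Kuhn-Tucker Theorem

The following is Theorem 4.3 of [1].

**Theorem 4.1.** *Let $D$ be bounded, closed and convex, let the data be convex and continuous as in Section 2 and satisfy* (2), *and let $\delta^k\to0$. Problem $(P^0)$ has a minimizing approximate solution if and only if there exist $p^k=(\lambda^k,\mu^k)\in H\times R^m_+$, $z^k\in Z^{\delta^k}[p^k]$ and $\varepsilon^k\to0$ such that*

$$\delta^k\|p^k\|\to0,\qquad z^k\in D_{\varepsilon^k},\qquad \bigl\langle p^k,\bigl(A^{\delta^k}z^k-h^{\delta^k},\,g^{\delta^k}(z^k)\bigr)\bigr\rangle\to0. \tag{11}$$

*For any such sequences, $z^k$ is itself a minimizing approximate solution, and each of its weak limit points solves $(P^0)$. Furthermore,*

$$V^0(p^k)\to\sup_KV^0=\min_{D_0}f^0,$$

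*and each weak limit point of $p^k$ solves the dual problem.*

**Proof.** If a minimizing approximate solution exists, then $D_0\ne\varnothing$ by Lemma 2.1. Theorem 3.1 with $\alpha^k=\delta^k+1/k$ then provides sequences satisfying (11).

Conversely, any sequences satisfying (11) meet the hypotheses of Lemma 3.2. Since $\beta=f^*$ by Lemma 2.1, the conclusions of Lemma 3.2 are the remaining assertions. ∎

## 5. Illustrations and an Application

### 5.1. Sharpness of the Conditions

In Example 1.1 take $\delta^k>0$. The points $z^k=0$ and $p^k=2/\delta^k$ satisfy every requirement of Theorem 4.1 except $\delta^k\|p^k\|\to0$, and $z^k$ is not minimizing. So this requirement cannot be dropped.

The penalty pair for problem (1) is

$$u=\frac{4\alpha}{4\alpha+\delta^2},\qquad p=\frac{2\delta}{4\alpha+\delta^2},$$

and $u$ is the only element of $Z^\delta[p]$. As $\delta,\alpha\to0$, it tends to the exact solution $1$ if and only if $\delta^2/\alpha\to0$. Here $V^0\equiv0$, so $p^*=0$, and $p\to p^*$ if and only if $\delta/\alpha\to0$. Thus neither (9) nor the condition in Theorem 3.2(b) can be relaxed.

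The choice of $z^k$ within $Z^{\delta^k}[p^k]$ also matters. Take $f\equiv0$, $D=[-1,1]$ and the constraint $z=0$, with exact data. For every multiplier $p$, the set $Z^0[p]$ contains one of the infeasible points $\pm1$. Formula (6) is an explicit rule for making a correct choice.

### 5.2. Application to Ill-Posed Equations

Let $f^\delta(z)=\|z\|^2$ and $m=0$, and suppose that $A^0z=h^0$ has a solution in $D$. Then

$$4\alpha\Phi(z)=\|A^\delta z-h^\delta\|^2+4\alpha\|z\|^2$$

is Tikhonov's functional. Under (9), Theorem 3.1 shows that its minimizers $z^k$ on $D$ converge weakly to the unique solution $z^0\in D$ of least norm, and that $\|z^k\|\to\|z^0\|$. The convergence is therefore strong. In this case (9) is the classical parameter choice rule of Tikhonov regularization [12]. The relation between Tikhonov's extremals and regularized Lagrange principles is discussed in [13].

## REFERENCES

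[1] M. I. Sumin, "On the Stable Sequential Kuhn-Tucker Theorem and Its Applications," *Applied Mathematics*, Vol. 3, 2012, pp. 1334-1350.

[2] M. I. Sumin, "Regularized Parametric Kuhn-Tucker Theorem in a Hilbert Space," *Computational Mathematics and Mathematical Physics*, Vol. 51, No. 9, 2011, pp. 1489-1509.

[3] M. I. Sumin, "Duality-Based Regularization in a Linear Convex Mathematical Programming Problem," *Computational Mathematics and Mathematical Physics*, Vol. 47, No. 4, 2007, pp. 579-600.

[4] M. I. Sumin, "Stable Sequential Convex Programming in a Hilbert Space and Its Application for Solving Unstable Problems," *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki*, Vol. 54, No. 1, 2014, pp. 25-49.

[5] M. I. Sumin, "On the Regularization of the Classical Optimality Conditions in Convex Optimal Control Problems," *Trudy Instituta Matematiki i Mekhaniki UrO RAN*, Vol. 26, No. 2, 2020, pp. 252-269.

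[6] E. J. Beltrami, "A Constructive Proof of the Kuhn-Tucker Multiplier Rule," *Journal of Mathematical Analysis and Applications*, Vol. 26, 1969, pp. 297-306.

[7] E. J. McShane, "The Lagrange Multiplier Rule," *American Mathematical Monthly*, Vol. 80, 1973, pp. 922-925.

[8] G. Haeser and D. O. dos Santos, "A Simple Proof of Existence of Lagrange Multipliers," arXiv:2402.05335, 2024.

[9] R. Andreani, G. Haeser and J. M. Martínez, "On Sequential Optimality Conditions for Smooth Constrained Optimization," *Optimization*, Vol. 60, No. 5, 2011, pp. 627-641.

[10] R. T. Rockafellar, "A Dual Approach to Solving Nonlinear Programming Problems by Unconstrained Optimization," *Mathematical Programming*, Vol. 5, 1973, pp. 354-373.

[11] V. D. Skarin, "Regularized Lagrange Function and Correction Methods for Improper Convex Programming Problems," *Trudy Instituta Matematiki i Mekhaniki UrO RAN*, Vol. 8, No. 1, 2002 (in Russian).

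[12] A. N. Tikhonov and V. Ya. Arsenin, "Solutions of Ill-Posed Problems," Halsted, New York, 1977.

[13] M. I. Sumin, "On Ill-Posed Problems, Extremals of the Tikhonov Functional and the Regularized Lagrange Principles," *Russian Universities Reports. Mathematics*, Vol. 27, No. 137, 2022, pp. 58-79.
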